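\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rev}{\text{\normalfont\scshape Rev}}
\newcommand{\MonRev}{\text{\normalfont\scshape MonRev}}
\newcommand{\clip}[1]{\langle #1\rangle}

\begin{document}

\title{Monotonic Extensions of Mechanisms:\\ Two Goods versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incentive-compatible mechanism for one additive buyer, with lotteries allowed, is given on finitely many valuations. Does it have a \emph{monotonic} extension to all nonnegative valuations, one in which higher valuations never pay less? We characterize when it does. For two goods the question is a linear program. For three or more goods it is undecidable, even when the valuations and the payments are fixed once and for all. For three or more goods it is also undecidable whether a given finitely supported distribution has a revenue-maximizing mechanism that is monotonic.
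\end{abstract}

\section{Introduction}

A seller has chosen an incentive-compatible mechanism for finitely many valuations of a single buyer. It can always be extended to all valuations, and Hart and Nisan (2026b) show that every extension lies between two explicit ones, ``keep-the-menu'' and ``keep-the-pricing.'' Now let the seller ask for one more property: a buyer who values every good at least as much should pay at least as much. When is there an extension that is \emph{monotonic} in this sense?

Here is an instance with two goods. An allocation lists the probabilities of receiving them.
\[
\begin{tabular}{|c|c|c|}\hline
valuation & allocation & payment\\\hline\hline
$(0,0)$ & $(0,0)$ & $0$\\
$(6,6)$ & $(1,0)$ & $6$\\
$(12,24)$ & $(0,1)$ & $12$\\\hline
\end{tabular}
\]
Neither extreme extension is monotonic. If we keep the menu, then $(0,18)$ pays $12$ while $(18,18)$ pays $6$. If we keep the pricing, then $(9,12)$ pays $8$ while $(9,18)$ pays $4$. Yet there is a monotonic extension between them. For a payment of $6$ the buyer chooses either $(1,0)$ or $(0,\frac12)$, and for a further $6$ he may add $(0,\frac12)$ to his choice. Each of the two purchases becomes more attractive as the valuation rises.

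Sometimes nothing works. In Example 3 of Hart and Nisan (2026b) the payments are monotonic on the given valuations, but no extension is monotonic. One would therefore like to know the missing conditions. They are what is needed to optimize over monotonic mechanisms for a finitely supported distribution, as a linear program does for all mechanisms.

We show that the answer depends sharply on the number $k$ of goods. Throughout, the buyer is additive and lotteries are allowed.
\begin{itemize}
\item For every $k$, a monotonic mechanism on a finite domain has a monotonic extension if and only if it fits a chain of convex functions that we call a ladder. In that case there is a monotonic extension that \emph{keeps the payments}: it charges no new amounts (Theorem \ref{th:ladder}).
\item For $k=2$, the existence of a ladder is a linear program of polynomial size (Theorem \ref{th:two}).
\item For $k\ge3$, no algorithm decides whether a monotonic extension exists. This holds for one fixed finite domain and one fixed payment function (Theorem \ref{th:three}). For that domain the missing conditions are not any finite list of polynomial inequalities with rational coefficients (Corollary \ref{c:finite}).
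\item For $k\ge3$, no algorithm decides whether monotonicity costs the seller any revenue, even for distributions whose supports have bounded size (Theorem \ref{th:rev}).
\end{itemize}
The negative results concern exact questions. We claim nothing about approximation.

Hart and Reny (2015) discovered that maximizing revenue may require nonmonotonic mechanisms. Ben-Moshe, Hart, and Nisan (2022) bound the revenue of monotonic mechanisms and characterize the monotonicity of deterministic mechanisms that are given on the entire space. Hart and Nisan (2026a) prove that the optimal monotonic revenue is attained when the valuation has finite expectation. With several participants even incentive compatibility may fail to extend (Lundy and Fu 2020). Here there is one participant, and the whole difficulty comes from monotonicity. Our ladder condition says that a larger budget buys more of every good, so Theorem \ref{th:two} is a relative of the two-good test of normal demand of Cherchye, Demuynck, and De Rock (2018).

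\section{Setup}

We use the model of Hart and Nisan (2026b), with valuations in $\R^k_+$ and allocations in $[0,1]^k$. A \emph{mechanism} on a domain $D\subseteq\R^k_+$ that contains $0$ is a pair $\mu=(q,s):D\to[0,1]^k\times\R$ with $q(0)=0$ and $s(0)=0$ that is incentive compatible (IC):
\[
q(x)\cdot x-s(x)\ge q(y)\cdot x-s(y)\quad\text{for all }x,y\in D.
\]
Taking $y=0$ gives individual rationality. The mechanism is \emph{monotonic} if $x\le y$ (coordinatewise) implies $s(x)\le s(y)$. Then $0\le s(x)\le|x|$, where $|x|:=\sum_ix_i$. An \emph{extension} of a mechanism $\mu_0=(q_0,s_0)$ on $D_0$ is a mechanism that agrees with it on $D_0$. Its domain is all of $\R^k_+$ unless we say otherwise.

For a random valuation $X$ with finite support, $\Rev(X)$ and $\MonRev(X)$ denote the supremum of $\mathbb{E}[s(X)]$ over all mechanisms on $\R^k_+$ and over the monotonic ones, respectively. Since every mechanism has an extension, $\Rev(X)$ is the value of a finite linear program. The monotonic mechanisms form a closed subset of the compact product $\prod_x([0,1]^k\times[0,|x|])$, and so $\MonRev(X)$ is attained. In algorithmic statements all inputs are rational.

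\section{Ladders}

For two functions $f$ and $g$, write $f\preceq g$ when $g-f$ is nondecreasing. Fix payment levels $0=\sigma_0<\sigma_1<\dots<\sigma_n$ and put $d_j:=\sigma_j-\sigma_{j-1}$. A \emph{ladder} is a sequence $h_0,\dots,h_n$ of convex, positively homogeneous functions on $\R^k_+$, with \emph{steps} $\Delta_j:=h_j-h_{j-1}$, such that
\begin{gather}
0\preceq h_0\preceq h_1\preceq\dots\preceq h_n\preceq|\cdot|,\label{eq:L1}\\
\Delta_1/d_1\ge\Delta_2/d_2\ge\dots\ge\Delta_n/d_n.\label{eq:L2}
\end{gather}
One should think of $h_j(x)$ as the value to $x$ of the best allocation that the amount $\sigma_j$ buys. The ladder \emph{fits} $(q,s)$ at a valuation $x$ with $s(x)=\sigma_j$ if
\begin{gather}
q(x)\cdot y\le h_j(y)\ \text{ for all }y\in\R^k_+,\text{ with equality at }y=x,\label{eq:F1}\\
\Delta_j(x)\ge d_j\ \ (\text{if }j>0),\qquad\Delta_{j+1}(x)\le d_{j+1}\ \ (\text{if }j<n).\label{eq:F2}
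\end{gather}
By homogeneity, (\ref{eq:F1}) says that $q(x)$ is a subgradient of $h_j$ at $x$.

\section{Main Results}

\begin{theorem}\label{th:ladder}
Let $\mu_0$ be a monotonic mechanism on $D_0\subseteq\R^k_+$ with payments in $\{\sigma_0,\dots,\sigma_n\}$. The following are equivalent:
\begin{description}
\item[(i)] $\mu_0$ has a monotonic extension.
\item[(ii)] Some ladder fits $\mu_0$ at every $x\in D_0$.
\item[(iii)] $\mu_0$ has a monotonic extension with payments in $\{\sigma_0,\dots,\sigma_n\}$.
\end{description}
\end{theorem}

\begin{theorem}\label{th:two}
Let $k=2$. Whether a mechanism on a finite domain has a monotonic extension can be decided in polynomial time by linear programming. For a finitely supported $X$ with rational values and probabilities, $\MonRev(X)$ is an algebraic number that can be computed exactly.
\end{theorem}

The central result is that one more good rules out every algorithm.

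\begin{theorem}\label{th:three}
Let $k\ge3$. There are a finite domain $D_0\subset\mathbb{Q}^k_+$ and a nondecreasing function $s_0:D_0\to\mathbb{Q}_+$ for which the following problem is undecidable: given rational allocations $q_0$ such that $(q_0,s_0)$ is a mechanism, does it have a monotonic extension?
\end{theorem}

\begin{theorem}\label{th:rev}
Let $k\ge3$. There is a constant $K$ such that, for random valuations $X$ with at most $K$ values, both ``$\MonRev(X)=1$?'' and ``$\MonRev(X)=\Rev(X)$?'' are undecidable.
\end{theorem}

\begin{corollary}\label{c:finite}
Let $D_0$ and $s_0$ be as in Theorem \ref{th:three}.
\begin{description}
\item[(i)] The set of $q_0$ for which $(q_0,s_0)$ has a monotonic extension cannot be described by finitely many polynomial inequalities with rational coefficients, even with auxiliary real variables.
\item[(ii)] For every integer $m$, some mechanism $(q_0,s_0)$ extends monotonically to every domain obtained by adding $m$ valuations to $D_0$, but not to $\R^k_+$.
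\end{description}
\end{corollary}

\begin{proof}
If either claim failed, the existence of a monotonic extension would be expressed by a first-order formula in $q_0$ over the ordered field of reals. Such formulas are decidable (Tarski 1951).
\end{proof}

\section{Examples}

\noindent\textbf{Example 1.} For the mechanism in the Introduction, keep-the-pricing offers each allocation $g$ at the price $\max\{6g_1+6g_2,\,12g_1+24g_2-12\}$. Valuation $(9,12)$ then buys $(1,\frac13)$ for $8$, and $(9,18)$ buys $(0,\frac23)$ for $4$. The monotonic extension comes from the ladder
\[
h_0=0,\qquad h_1(x)=\max\{x_1,x_2/2\},\qquad h_2(x)=h_1(x)+x_2/2.
\]

\noindent\textbf{Example 2.} In Example 3 of Hart and Nisan (2026b), $(10,0)$ buys good $1$ for $10$, $(0,20)$ buys good $2$ for $20$, and $y=(20,30)$ buys both for $40$. A fitting ladder would have $h_1(y)\ge20$, $\Delta_2(y)\ge\frac32\Delta_2(0,20)\ge15$, and $\Delta_3(y)\ge20$. These add up to more than $h_3(y)=50$, so there is no monotonic extension.

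\section{Proofs}

\subsection{Ladders and Two Goods}

\begin{proof}[Proof of Theorem \ref{th:ladder}]
Clearly (iii) implies (i).

(i) implies (ii). Let $(q,s)$ be a monotonic extension. For $\lambda,\sigma\ge0$ put
\[
\varphi(x,\lambda):=\sup_{y\in\R^k_+}\big(q(y)\cdot x-\lambda s(y)\big),\qquad
h(x,\sigma):=\inf_{\lambda\ge0}\big(\varphi(x,\lambda)+\lambda\sigma\big).
\]
The function $\varphi$ is nonnegative, jointly convex, and positively homogeneous, and $0\preceq\varphi(\cdot,\lambda)\preceq|\cdot|$. Hence $h(\cdot,\sigma)$ is convex and positively homogeneous, and $0\preceq h(\cdot,\sigma)\preceq|\cdot|$. Let $h_j:=h(\cdot,\sigma_j)$.

For $\sigma>0$ define
\[
\gamma(x,\sigma):=\sup\big(\{0\}\cup\{\lambda>0:s(x/\lambda)>\sigma\}\big)\le|x|/\sigma.
\]
It is nonincreasing in $\sigma$ and, since $s$ is nondecreasing, nondecreasing in $x$. The function $\varphi(x,\cdot)$ is continuous on $[0,\infty)$. By IC at $x/\lambda$, it has the subgradient $-s(x/\lambda)$ at $\lambda>0$. Thus $\varphi(x,\lambda)+\lambda\sigma$ is minimized at $\lambda=\gamma(x,\sigma)$, and so $\gamma(x,\sigma)$ is a supergradient of the concave function $h(x,\cdot)$ at $\sigma$. That function is continuous at $0$, being nondecreasing and upper semicontinuous. Therefore
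\[
\Delta_j(x)=\int_{\sigma_{j-1}}^{\sigma_j}\gamma(x,\sigma)\,d\sigma,
\]
which gives (\ref{eq:L1}) and (\ref{eq:L2}).

Now let $s(x)=\sigma_j$. Then $\lambda=1$ attains the infimum that defines $h_j(x)$, so $h_j(x)=q(x)\cdot x$. Also $\varphi(y,\lambda)+\lambda\sigma_j\ge q(x)\cdot y$ for all $y$ and $\lambda$. This is (\ref{eq:F1}). Finally, $\gamma(x,\sigma)\ge1$ for $\sigma<\sigma_j$ and $\gamma(x,\sigma)\le1$ for $\sigma>\sigma_j$, which gives (\ref{eq:F2}).

(ii) implies (iii). For $x\in\R^k_+$ let $j(x)$ be the largest $j$ such that either $\Delta_j(x)>d_j$, or $x\ge y$ for some $y\in D_0$ with $s_0(y)=\sigma_j$ (the index $0$ always qualifies). This is a nondecreasing function of $x$. For $x\in D_0$ we have $\sigma_{j(x)}=s_0(x)$, by (\ref{eq:L2}), (\ref{eq:F2}), and the monotonicity of $s_0$. For every $x$ the inequalities (\ref{eq:F2}) hold with $j=j(x)$, so by (\ref{eq:L2}) this index maximizes $h_j(x)-\sigma_j$.

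Put $s(x):=\sigma_{j(x)}$, and let $q(x)\in[0,1]^k$ be a subgradient of $h_{j(x)}$ at $x$, chosen to be $q_0(x)$ on $D_0$.\footnote{Such subgradients exist also on the boundary. By (\ref{eq:L1}), the function $x\mapsto h_j(\max\{x,0\})$ is convex on $\R^k$, and all its subgradients lie in $[0,1]^k$.} Then
\[
q(y)\cdot x-s(y)\le h_{j(y)}(x)-\sigma_{j(y)}\le h_{j(x)}(x)-\sigma_{j(x)}=q(x)\cdot x-s(x),
\]
which is IC.
\end{proof}

The last part did not assume that $\mu_0$ is IC. Thus IC follows from the existence of a fitting ladder.

\medskip

\begin{proof}[Proof of Theorem \ref{th:two}]
First check that $s_0$ is nondecreasing. The two axes and the rays through the points of $D_0$ cut $\R^2_+$ into sectors. For a positively homogeneous $f$, let $\bar f$ be the function that is linear on each sector and equals $f$ on the rays. The map $f\mapsto\bar f$ is linear, fixes linear functions, and preserves nonnegativity. If $f$ is convex, then $\bar f$ is convex and $\bar f\ge f$.

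The map also preserves monotonicity. On the sector spanned by $x$ and $y$, with $x_1y_2>x_2y_1$, the gradient of $\bar f$ is a positive multiple of
\[
\big(f(y_2x)-f(x_2y),\ f(x_1y)-f(y_1x)\big),
\]
and we have $y_2x\ge x_2y$ and $x_1y\ge y_1x$.

So if $(h_j)$ is a fitting ladder, then so is $(\bar h_j)$. For functions that are linear on each sector, convexity and (\ref{eq:L1})--(\ref{eq:F2}) are polynomially many linear constraints on their values at one point of each ray. This is the linear program.

Now let $q_0$ and $s_0$ be unknowns as well, with $D_0$ the support of $X$ together with $0$. For each of the finitely many weak orderings of the payments the constraints are polynomial, so quantifier elimination (Tarski 1951) computes $\MonRev(X)$.
\end{proof}

The rest of the section proves Theorems \ref{th:three} and \ref{th:rev}. It suffices to treat $k=3$: a mechanism for three goods becomes one for $k$ goods by ignoring the others, and a mechanism for $k$ goods restricts to the valuations that vanish on the others.

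Fix a Turing machine $\mathcal{U}$ whose set of accepted inputs is undecidable. For each input we build a candidate ladder, whose functions are convex if and only if $\mathcal{U}$ does not accept. We then show that a true ladder that agrees with the candidate at finitely many points must agree with it along entire segments, including one on which convexity is at stake.

\subsection{Functions of One Variable}

Write $\clip{t}:=\min\{\max\{t,0\},1\}$. For an interval $I=[l,r]$ with $l<r$ let $\tau_I(t):=\clip{(t-l)/(r-l)}$. ``Piecewise affine'' always means continuous with finitely many pieces. The following proposition is proved in the Appendix.

\begin{proposition}\label{p:system}
There are integers $N$ (even) and $E\ge2$, a finite set $T$ of rationals, and rational intervals $I_{ie}$ for $1\le i\le N$ and $1\le e\le E$, as follows. Each $I_{ie}$ either lies in $[0,1]$, and then we say that $i$ \emph{occurs in} $e$, or equals $[2,3]$. Put $\tau_{ie}:=\tau_{I_{ie}}$, and let $\varepsilon_i:=1$ for $i\le N/2$ and $\varepsilon_i:=-1$ for $i>N/2$.
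\begin{description}
\item[(a)] Let $w_{ie}:[0,1]\to\R$ be bounded functions with $w_{i1}\le\dots\le w_{iE}$ for each $i$, and with $w_{ie}(0)=w_{ie}(1)=0$ when $i$ occurs in $e$. If
\[
\sum_{i\text{ occurs in }e}w_{ie}(\tau_{ie}(t))=0\quad\text{for all $e$ and all }t\in[0,1],
\]
then all the $w_{ie}$ vanish identically.
\end{description}
Moreover, to each input of $\mathcal{U}$ there correspond $v_1,\dots,v_N:[0,1]\to\R$ such that:
\begin{description}
\item[(b)] Each $v_i$ is $1$-Lipschitz and vanishes at $0$ and $1$. Its values and one-sided derivatives at rational points are rational and can be computed from the input.
\item[(c)] Each function $F_e:=\sum_i\varepsilon_i\,v_i\circ\tau_{ie}$ is piecewise affine on $[0,1]$, with breakpoints in $T$.
\item[(d)] If $\mathcal{U}$ does not accept, then all the $v_i$ are convex. If $\mathcal{U}$ accepts, then the slope of some $v_i$ jumps downward at infinitely many points.
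\end{description}
\end{proposition}

From now on, \emph{fixed} means independent of the input.

\subsection{Functions of Two Variables}

We work in the plane, with points $z=(z_1,z_2)$ that will stand for the valuations $(z_1,z_2,1)$. Put $o_e:=4(E-e)+1$, and define the \emph{registers} and the \emph{bands}
\begin{align*}
R_e&:=[o_e,o_e+1]\times\{7e\}&&(1\le e\le E),\\
S_e&:=[1,4E]\times[7e+3,7e+4]&&(1\le e<E).
\end{align*}
Let $Z$ be their union, and let $\delta(z)$ be the distance from $z$ to $Z$ in the maximum norm. Register $R_e$ will add up the terms of $F_e$. Each $v_i$ will travel from register to register along a staircase (Figure \ref{fig:wire}).

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.62]
\fill[gray!15] (-0.5,3) rectangle (10,4);
\fill[gray!45] (6,0)--(7,0)--(7,4)--(3,4)--(3,7)--(2,7)--(2,3)--(6,3)--cycle;
\draw[very thick] (5.5,0)--(8,0) node[right]{$R_e$};
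\draw[very thick] (1.5,7)--(4,7) node[right]{$R_{e+1}$};
\node[right] at (10,3.5) {$S_e$};
\draw[dotted] (6,3)--(7,4) (2,3)--(3,4);
\draw[thick] (6.5,0)--(6.5,3.5)--(2.5,3.5)--(2.5,7);
\fill (6.5,0) circle (3pt) (6.5,3.5) circle (3pt) (2.5,3.5) circle (3pt) (2.5,7) circle (3pt);
\node[below] at (6.5,0) {$A_e(t)$};
\node[right] at (7,3.5) {$B_e(t)$};
\node[left] at (2,3.5) {$C_e(t)$};
\node[above] at (2.5,7) {$A_{e+1}(t)$};
\end{tikzpicture}
\caption{The region $0<m_i<1$ between two registers (dark) and the level curve $m_i=t$. Not to scale.}
\label{fig:wire}
\end{figure}

Let $\xi_{ie}(z):=\tau_{ie}(z_1-o_e)$. The interval $o_{e+1}+I_{i,e+1}$ lies to the left of $o_e+I_{ie}$, so $\xi_{i1}\le\dots\le\xi_{iE}$. Define
\begin{align*}
m_i&:=\max\Big\{\xi_{i1},\ \max_{1\le e<E}\min\{\xi_{i,e+1},\clip{z_2-7e-3}\}\Big\},\\
m_{ie}&:=\max\Big\{\clip{z_2-7e-5},\ \min\{m_i,\clip{z_2-7e-1}\}\Big\}\qquad(1\le e<E).
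\end{align*}
These are nondecreasing piecewise affine functions with values in $[0,1]$. We have $m_i=\xi_{ie}$ when $|z_2-7e|\le3$, and
\begin{equation}\label{eq:mie}
m_{ie}=\begin{cases}0&\text{if }z_2\le7e+1,\\ m_i&\text{if }7e+2\le z_2\le7e+5,\\ 1&\text{if }z_2\ge7e+6.\end{cases}
\end{equation}
To each $i$ we attach two functions,
\[
r_i:=m_i+\varepsilon_iv_i(m_i),\qquad r_i':=\sum_{e<E}\big(m_{ie}-\varepsilon_iv_i(m_{ie})\big).
\]
Both are nonnegative and nondecreasing, because $t\pm v_i(t)$ are. Let $n:=2N+1$. Put $\psi_1:=0$ and, for $1\le i\le N$,
\[
\psi_{2i}:=\psi_{2i-1}+\begin{cases}r_i&\text{if }\varepsilon_i=1,\\ r_i'&\text{if }\varepsilon_i=-1,\end{cases}
\qquad\psi_{2i+1}:=\psi_{2i-1}+r_i+r_i'.
\]
The \emph{nonlinear part} of $\psi_j$ is the sum of its terms $\pm v_i(\cdot)$. The set $\{\delta\le1\}$ is the disjoint union of closed neighborhoods of the bands and of the registers. By (\ref{eq:mie}) and $v_i(0)=v_i(1)=0$, on these neighborhoods we have:
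\begin{description}
\item[(S)] Near a band, the nonlinear part of $\psi_j$ is $0$ for odd $j$, and is $v_i(m_i)$ for $j=2i$.
\item[(R)] Near $R_e$, every $r_i'$ is constant. The nonlinear part of $\psi_j$ is $\sum_{i\le l}\varepsilon_iv_i(m_i)$ for some $l$. If $l\le N/2$, all its signs are positive. If $l>N/2$, it equals $F_e(\clip{z_1-o_e})+\sum_{i>l}v_i(m_i)$. For $j=n$ we have $l=N$.
\end{description}

Away from $Z$ some terms have negative signs. To offset them, put
\[
\Theta:=\sum_i\Big(v_i(m_i)+\sum_{e<E}v_i(m_{ie})\Big),\qquad
\Phi:=\max\{\Theta-NE,\ -2NE\clip{2\delta-1}\}.
\]
Since $|\Theta|\le NE$, we have $\Phi=0$ where $\delta\le\frac12$, and $\Phi=\Theta-NE$ where $\delta\ge1$.

Choose a fixed finite arrangement $\mathcal{L}$ of rational lines with the following properties. On each of its (closed, two-dimensional) cells the functions $m_i$, $m_{ie}$, $\clip{2\delta-1}$, and $F_e(\clip{z_1-o_e})$ are affine. Each cell lies in $\{\delta\le1\}$ or in $\{\delta\ge1\}$. Each band is a union of cells, each register is a union of edges, and the endpoints of the segments $(o_e+I_{ie})\times\{7e\}$ are vertices. Write each line as $\{\ell=0\}$ for an affine function $\ell$ with integer coefficients. Let $\kappa$ be a fixed integer that bounds the Euclidean Lipschitz constants of all the $\Phi+\psi_j$, and define
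\[
H:=\kappa\sum_{\ell\in\mathcal{L}}|\ell|,\qquad f_j:=H+\Phi+\psi_j\quad(1\le j\le n).
\]
For every input, $f_1\preceq f_2\preceq\dots\preceq f_n$.

\begin{proposition}\label{p:convex}
If $\mathcal{U}$ does not accept, then every $f_j$ is convex.
\end{proposition}

\begin{proof}
All the $v_i$ are convex, so each term of $\Theta$ is convex on each cell. We first show that $g:=\Phi+\psi_j$ is convex on each cell. On a cell in $\{\delta\ge1\}$, it is an affine function plus the terms of $\Theta$, each with coefficient $0$, $1$, or $2$. On a cell in $\{\delta\le1\}$, $\Phi$ is a maximum of convex functions, and $\psi_j$ is convex by (S) and (R).

Next let $z$ lie on exactly one line $\ell$ of $\mathcal{L}$. Split a direction $y$ into its components $y_\parallel$ along that line and $y_\perp$ orthogonal to it. Since $g$ is $\kappa$-Lipschitz, and is convex along the line near $z$, its directional derivatives satisfy
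\[
g'(z;y)+g'(z;-y)\ge g'(z;y_\parallel)+g'(z;-y_\parallel)-2\kappa\|y_\perp\|\ge-2\kappa\|y_\perp\|.
\]
The corresponding sum for $H$ is $2\kappa|\nabla\ell\cdot y|\ge2\kappa\|y_\perp\|$. So $f_j$ is convex along every segment that avoids the vertices of $\mathcal{L}$, and by continuity along every segment.
\end{proof}

Let $P$ consist of the vertices of $\mathcal{L}$ in $Z$, together with one rational point in the relative interior of each edge and of each cell contained in $Z$. This is a fixed finite set. Fix also an integer $W\ge7E+2$ such that $H$ is affine on the half-line $\{(t,t):t\ge W\}$.

\begin{proposition}\label{p:rigid}
Suppose that there are convex functions $\tilde f_1\preceq\dots\preceq\tilde f_n$ on $[0,W]^2$ with $\tilde f_j=f_j$ on $P$ for all $j$. Then $\mathcal{U}$ does not accept.
\end{proposition}

\begin{proof}
Let $u_j:=\tilde f_j-f_j$, which is continuous on $Z$. A convex function that agrees with an affine function at the vertices of a polytope and at one relatively interior point agrees with it on the whole polytope. Since $\Phi=0$ on $Z$, (S) and (R) give
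\begin{equation}\label{eq:known}
u_j=0\text{ on the bands for odd }j,\qquad u_1=u_n=0\text{ on the registers.}
\end{equation}
Let $w_i$ and $w_i'$ be the increments $u_j-u_{j-1}$ at the indices $j$ where $r_i$ and $r_i'$, respectively, are added. Then $r_i+w_i$ is nondecreasing, so
\begin{equation}\label{eq:flat}
z\le z'\text{ and }r_i(z)=r_i(z')\quad\text{imply}\quad w_i(z)\le w_i(z').
\end{equation}
The same holds for $r_i'$ and $w_i'$. By (\ref{eq:known}), $w_i+w_i'=0$ on the bands.

\emph{Along a staircase.} Fix $i$ and $t\in[0,1]$. Let $a_e(t)$ be the point of $o_e+I_{ie}$ that lies a fraction $t$ of the way from its left end, and put
\begin{gather*}
A_e(t):=(a_e(t),7e),\\
B_e(t):=(a_e(t),7e+3+t),\qquad C_e(t):=(a_{e+1}(t),7e+3+t).
\end{gather*}
Omitting $t$, we have $A_e\le B_e$, $C_e\le B_e$, and $C_e\le A_{e+1}$. The function $m_i$ equals $t$ at all four points, and $B_e,C_e\in S_e$. So $r_i$ takes one value at the four points, and $r_i'(B_e)=r_i'(C_e)$ by (\ref{eq:mie}). Now (\ref{eq:flat}) yields
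\begin{equation}\label{eq:chain}
w_i(A_e)\le w_i(B_e)=-w_i'(B_e)\le-w_i'(C_e)=w_i(C_e)\le w_i(A_{e+1}).
\end{equation}
Thus the functions $w_{ie}(t):=w_i(A_e(t))$ satisfy $w_{i1}\le\dots\le w_{iE}$.

\emph{On a register.} All the $w_i$ and $w_i'$ vanish on $P$. On $R_e$ the function $r_i'$ is constant, and the endpoints of $R_e$ are in $P$, so $w_i'=0$ on $R_e$ by (\ref{eq:flat}). In the same way $w_i=0$ on each piece of $R_e$ outside $(o_e+I_{ie})\times\{7e\}$, and so on all of $R_e$ if $i$ does not occur in $e$. If $i$ occurs in $e$, then $w_{ie}(0)=w_{ie}(1)=0$. Adding up the increments gives, for $t\in[0,1]$,
\[
\sum_{i\text{ occurs in }e}w_{ie}(\tau_{ie}(t))=(u_n-u_1)(o_e+t,7e)=0.
\]

By Proposition \ref{p:system}(a), all the $w_{ie}$ vanish. Then (\ref{eq:chain}) and (\ref{eq:known}) show that $u_{2i}(B_1(t))=0$ for all $t$. Hence $t\mapsto f_{2i}(B_1(t))$ is convex. By (S), this function is $v_i$ plus a piecewise affine function. So the slope of each $v_i$ has only finitely many downward jumps, and Proposition \ref{p:system}(d) completes the proof.
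\end{proof}

\subsection{Three Goods}

For a function $f$ on $\R^2_+$ let $\hat f(x):=x_3f(x_1/x_3,x_2/x_3)$ when $x_3>0$. Where they exist, its partial derivatives are $\partial_1f$, $\partial_2f$, and $f-z\cdot\nabla f$. The functions $\Phi,r_i,r_i'$ are bounded and Lipschitz. They do not depend on $z_1$ where $z_1\ge W$, or on $z_2$ where $z_2\ge W$. Also, $\hat H$ is a sum of absolute values of linear functions. So a fixed integer $L\ge1$ bounds the absolute values of all the partial derivatives of the $\hat f_j$, $\hat r_i$, and $\hat r_i'$, and these functions extend continuously to $\R^3_+$.

Define $h_0:=0$, $h_{n+1}(x):=|x|$, and, for $1\le j\le n$,
\[
h_j(x):=\eta\Big(\hat f_j(x)+2L|x|+L\sum_{l=1}^j\big(x_3+\max\{x_1,x_2,(W+l)x_3\}\big)\Big).
\]
Here $\eta>0$ is a fixed rational, small enough that $\eta L(3+n(1+W+n))\le\frac12$; in particular, the partial derivatives of $h_n$ are at most $\frac12$. Every step $\Delta_j=h_j-h_{j-1}$ is nondecreasing. Indeed, for $j=1$ and $j=n+1$ the partial derivatives are at least $\eta$, and for the other $j$ we use that $\hat r_i+Lx_3$ and $\hat r_i'+Lx_3$ are nondecreasing. With $\theta:=\eta/3$,
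\begin{equation}\label{eq:theta}
\theta|x|\le\Delta_j(x)\le|x|\qquad(1\le j\le n+1).
\end{equation}

Let $\bar P$ be the set of vectors $(z,1)/|(z,1)|$, where $z$ is either in $P$ or one of the \emph{markers} $(W+l,W+l)$, $0\le l\le n+1$. Let $\nu\in(0,1)$ be the smallest coordinate of these vectors. Fix an integer $Q>1/(\theta\nu)$, and take the payment levels with $d_j:=Q^j$ for $1\le j\le n+1$. Then (\ref{eq:theta}) gives (\ref{eq:L2}). We obtain two facts.
\begin{description}
\item[(A)] If $\mathcal{U}$ does not accept, then $h_0,\dots,h_{n+1}$ is a ladder.
\item[(B)] Suppose that some monotonic mechanism on $\R^3_+$ has, for every $p\in\bar P$ and $1\le j\le n$, a positive multiple $x$ of $p$ with $s(x)=\sigma_j$ and $q(x)\cdot p=h_j(p)$. Then $\mathcal{U}$ does not accept.
\end{description}
Fact (A) follows from Proposition \ref{p:convex}, since $\hat f$ is convex when $f$ is. For (B), apply Theorem \ref{th:ladder} to the restriction of the mechanism to these valuations and $0$. It gives a ladder $(\tilde h_j)$ with $\tilde h_j=h_j$ on $\bar P$ for $1\le j\le n$. On $[0,W]^2$, the difference $h_j(z,1)/\eta-f_j(z)$ is affine, with a linear part that does not depend on $j$. Subtracting it from $\tilde h_j(z,1)/\eta$ yields functions $\tilde f_j$ as in Proposition \ref{p:rigid}.

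\medskip

\begin{proof}[Proof of Theorem \ref{th:three}]
Let $D_0$ consist of $0$ and the valuations $x^{j,p}:=(d_j/\theta)p$ for $p\in\bar P$ and $1\le j\le n$, and let $s_0(x^{j,p}):=\sigma_j$. Both are fixed, and $s_0$ is nondecreasing because $|x^{j,p}|$ increases with $j$.

The function $\Phi$ is constant near each point of $P$ and near each marker. So, by Proposition \ref{p:system}(b), the directional derivative $h_j'(p;\cdot)$ is a piecewise linear function whose rational coefficients can be computed from the input. Let $q_0(x^{j,p})$ be the gradient of one of its full-dimensional pieces. Homogeneity gives $h_j'(p;y+\lambda p)=h_j'(p;y)+\lambda h_j(p)$, and so $q_0(x^{j,p})\cdot p=h_j(p)$.

If $(q_0,s_0)$ has a monotonic extension, then $\mathcal{U}$ does not accept, by (B). Conversely, suppose that $\mathcal{U}$ does not accept. Then $(h_j)$ is a ladder, and $q_0(x^{j,p})$ is a subgradient of $h_j$ at the interior point $p$, so it lies in $[0,1]^3$. Condition (\ref{eq:F2}) follows from (\ref{eq:theta}) and $Q>1/\theta$. The ladder therefore fits, so $(q_0,s_0)$ is a mechanism and has a monotonic extension.

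One can check directly whether $(q_0,s_0)$ is a mechanism. An algorithm for the problem in the theorem would therefore decide whether $\mathcal{U}$ accepts.
\end{proof}

For the revenue we put an equal-revenue distribution on each ray. The use of widely separated scales, with probabilities inversely proportional to the scale, follows Briest, Chawla, Kleinberg, and Weinberg (2015) and Hart and Nisan (2019).

\medskip

\begin{proof}[Proof of Theorem \ref{th:rev}]
For $p\in\bar P$ put $t_0(p):=0$ and
\[
t_j(p):=d_j/\Delta_j(p)\in[d_j,d_j/\theta]\qquad(1\le j\le n+1).
\]
These are computable rationals that increase with $j$, and $t_1(p)>1$. Let $X:=Yp$, where $p$ is uniform on $\bar P$ and, given $p$, the variable $Y$ takes the values $t_j(p)$ with $\mathbb{P}[Y\ge t_j(p)]=1/t_j(p)$ for $j\ge1$. The size of the support is fixed. We claim that $\MonRev(X)=1$ if and only if $\mathcal{U}$ does not accept.

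For any mechanism, write $s_j(p):=s(t_j(p)p)$ and $g_j(p):=q(t_j(p)p)\cdot p$. On each ray IC gives
\begin{equation}\label{eq:down}
s_j-s_{j-1}\le t_j(g_j-g_{j-1}).
\end{equation}
The revenue given $p$ is thus $\sum_{j\ge1}(s_j-s_{j-1})/t_j\le g_{n+1}\le1$. Hence $\Rev(X)\le1$.

If $\mathcal{U}$ does not accept, assign to $t_j(p)p$ the payment $\sigma_j$ and a subgradient of $h_j$ at $p$, for each $j\ge1$. These payments are nondecreasing and the ladder fits, so there is a monotonic extension. Its revenue given $p$ is $\sum_jd_j/t_j(p)=\sum_j\Delta_j(p)=1$.

Conversely, let a monotonic mechanism earn $1$. Then on every ray (\ref{eq:down}) holds with equality and $g_{n+1}=1$. For $j\le n$, the buyer's payoff at $tp$ is a convex function of $t$ that is at least $g_jt-s_j$, with equality at $t_j$ and at $t_{j+1}$. So equality holds in between, and $s(tp)=s_j(p)$ for $t_j(p)<t<t_{j+1}(p)$.

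Take $p,p'\in\bar P$ and $1\le j\le n$, and let $t:=d_j/(\theta\nu)$. Then $t_j(p')<t<t_{j+1}(p')$ and $tp'\ge t_j(p)p$. Monotonicity gives $s_j(p')\ge s_j(p)$, so $s_j$ does not depend on $p$. Neither does $s_{n+1}$, since $g_{n+1}=1$ means that all three goods are allocated for sure.

Put $\alpha_j:=(s_j-s_{j-1})/d_j$. Equality in (\ref{eq:down}) reads $g_j(p)-g_{j-1}(p)=\alpha_j\Delta_j(p)$, and so
\[
\sum_{j=1}^{n+1}\alpha_j\Delta_j(x)=|x|\quad\text{on the rays through }\bar P.
\]
Evaluate this at $x=(t,t,1)$ for $t=W,\dots,W+n+1$. Every $f_j(t,t)$ is affine for $t\ge W$. So at $t=W+l$, where $1\le l\le n$, the second difference is $\eta L$ for $\Delta_l$, is $-\eta L$ for $\Delta_{n+1}$, and is $0$ for the other steps. Thus $\alpha_l=\alpha_{n+1}$ for all $l$, and the common value is $1$ because $\sum_j\Delta_j(x)=|x|$. Hence $s_j=\sigma_j$ and $g_j(p)=h_j(p)$. By (B), $\mathcal{U}$ does not accept.

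This proves the claim, and so the first question is undecidable. For the second, $\Rev(X)$ is computable, and $\MonRev(X)=1$ holds exactly when $\Rev(X)=1$ and $\MonRev(X)=\Rev(X)$.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} A negative answer to the extension problem can always be verified. By compactness, if there is no monotonic extension to $\R^k_+$, then there is none to some finite domain. For each size in turn, Tarski's procedure decides whether there is such a domain. So for $k\ge3$ the problem is Turing equivalent to the halting problem.

\emph{(b)} The fixed domain in Theorem \ref{th:three} is very large, and we have not tried to make it small. Lotteries are essential: a deterministic mechanism has a menu of at most $2^k$ entries, whereas our extensions use infinitely many allocations at finitely many prices.

\appendix
\section{Appendix: Proof of Proposition \ref{p:system}}

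We use two known devices. The first encodes Post's correspondence problem by Kronecker squares of matrices, as in the theory of probabilistic automata (see Blondel and Canterini 2003, and Rote 2025 for fixed matrices). The second represents the outputs of a weighted automaton by a self-similar function on an interval (cf.\ Culik and Karhum\"aki 1994).

\subsection{Matrices}

The standard reduction to the modified Post correspondence problem (Sipser 2013, Section 5.2) gives the following. There are fixed pairs of strings $(y_a,y_a')$, for $1\le a<\beta$, and a pair $(y_0,y_0')$ computable from the input, such that $\mathcal{U}$ accepts if and only if
\[
y_0y_{a_1}\cdots y_{a_l}=y_0'y_{a_1}'\cdots y_{a_l}'
\]
for some word $a_1\cdots a_l$ over $\{1,\dots,\beta-1\}$. We may include the pair of empty strings among the fixed pairs. Then there are infinitely many such words whenever there is one.

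Read each string $y$ as a number $\bar y$ written with nonzero digits in a fixed base, so that distinct strings give distinct numbers. Appending the pair $a$ acts on the vector $\zeta=(\bar y,\bar y',1)$ by a nonnegative integer $3\times3$ matrix. Let $M_a$ be the Kronecker square of that matrix. Let $c\in\{-1,0,1\}^9$ satisfy $c\cdot(\zeta\otimes\zeta)=(\zeta_1-\zeta_2)^2-\zeta_3^2$. Let $\pi$ be the Kronecker square of $(\bar y_0,\bar y_0',1)$, rescaled so that $\|\pi\|_1=\frac12$. For a word $\omega=a_1\cdots a_l$ put $M_\omega:=M_{a_1}\cdots M_{a_l}$.

If $\mathcal{U}$ does not accept, then $c\cdot M_\omega\pi\ge0$ for all $\omega$. If it accepts, then $c\cdot M_\omega\pi<0$ for infinitely many $\omega$.

\subsection{Functions}

Let $J_a:=[a/\beta,(a+1)/\beta]$ for $1\le a<\beta$. Assign distinct points of $(0,1)$ to the words by $t_\emptyset:=1/(2\beta)$ and $t_{a\omega}:=(a+t_\omega)/\beta$. Let
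\[
G(t,t'):=\max\{-t(1-t'),\,-t'(1-t)\}.
\]
As a function of $t\in[0,1]$, this is convex and $1$-Lipschitz and vanishes at $0$ and $1$. Its only kink is a slope jump of $1$ at $t'$. Fix an integer $\Lambda\ge2\sum_a\|M_a\|$, in the operator norm of $\ell_1$, and define
\[
\pi_\omega:=\Lambda^{-\mathrm{length}(\omega)}M_\omega\pi,\qquad V(t):=\sum_\omega G(t,t_\omega)\,\pi_\omega\in\R^9,\qquad V_0:=c\cdot V.
\]
Since $\sum_\omega\|\pi_\omega\|_1\le1$, the functions $V_0,V_1,\dots,V_9$ are $1$-Lipschitz and vanish at $0$ and $1$. The coordinates $V_1,\dots,V_9$ of $V$ are convex. The second derivative of $V_0$ is the signed measure with mass $c\cdot\pi_\omega$ at each $t_\omega$. So $V_0$ is convex if $\mathcal{U}$ does not accept, and its slope has infinitely many downward jumps otherwise.

We have the equations
\begin{equation}\label{eq:system}
\beta\Lambda\,V(t)-\sum_aM_aV(\tau_{J_a}(t))=F(t),\qquad V_0(t)-c\cdot V(t)=0,
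\end{equation}
where the first one defines $F$. At $t_{a\omega}$ the slope jumps $\beta\Lambda\pi_{a\omega}$ and $\beta M_a\pi_\omega$ cancel. So $F$ is piecewise affine, with breakpoints in $T:=\{t_\emptyset\}\cup\{0,1/\beta,\dots,1\}$. If $F$ is replaced by $0$, the only bounded solution of (\ref{eq:system}) is zero, since $\sum_a\|M_a\|<\beta\Lambda$.

These functions can be evaluated exactly. The vectors $\rho:=\sum_\omega\pi_\omega$ and $\rho':=\sum_\omega t_\omega\pi_\omega$ are the unique solutions of
\[
\rho=\pi+\frac1\Lambda\sum_aM_a\rho,\qquad\rho'=t_\emptyset\pi+\frac1{\beta\Lambda}\sum_aM_a(a\rho+\rho'),
\]
so they are rational and computable. For $t\in T$ the function $G(t,\cdot)$ is affine on every $J_a$, so $V(t)$ is an explicit rational linear expression in $\pi,\rho,\rho'$. Also $F(t)=\beta\Lambda V(t)$ for $t\in T$, and this determines $F$.

Now take a grid $\{0,1/m,\dots,1\}$ with $m$ a multiple of $2\beta$. Each $\tau_{J_a}$ maps the grid into itself. So (\ref{eq:system}) gives a finite rational linear system for the values of $V$ on the grid. Differentiating (\ref{eq:system}) from the right or from the left gives such systems for the one-sided derivatives. All these systems have unique solutions, since $\sum_a\|M_a\|<\Lambda$.

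\subsection{The Required Form}

Write (\ref{eq:system}) as ten scalar equations in the unknown functions $V_0,\dots,V_9$, repeating terms so that all coefficients are $\pm1$. Each term has the form $\pm V_l\circ\tau_I$, where $I$ is $[0,1]$ or some $J_a$. Give each term its own new unknown, and add an equation saying that this unknown minus $V_l$ is zero. Now no unknown occurs twice in one equation.

Next split each unknown $v$ into two, $v^+$ and $v^-$, to be used in the terms with positive and negative sign, respectively. Choose nonoverlapping rational intervals $I_v\subset[0,1]$, one for each $v$. Add the equation
\[
\sum_v\big(v^+\circ\tau_{I_v}-v^-\circ\tau_{I_v}\big)=0
\]
twice, as the first equation and as the last. Number the equations $e=1,\dots,E$, and number the unknowns $i=1,\dots,N$, with all the $v^+$ first. Let $I_{ie}$ be the interval with which unknown $i$ appears in equation $e$, or $[2,3]$ if it does not appear. Let $v_i$ be the function among $V_0,\dots,V_9$ of which unknown $i$ is a copy. Then (b), (c), and (d) hold by the previous subsection.

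It remains to prove (a). Let $i$ and $i'$ be the indices of $v^+$ and $v^-$. The first and last equations, restricted to $I_v$, give
\[
w_{i1}+w_{i'1}=0=w_{iE}+w_{i'E}.
\]
Since $w_{ie}$ and $w_{i'e}$ are both nondecreasing in $e$, neither depends on $e$, and $w_{i'e}=-w_{ie}$. Assigning the function $w_{i1}$ to $v$ thus yields a bounded solution of (\ref{eq:system}) with $F=0$, together with copies of its coordinates. That solution is zero, and so all the $w_{ie}$ vanish.\ \rule{0.5em}{0.5em}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}}
\item Ben-Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for Selling Multiple Goods,'' arXiv:2210.17150.
\item Blondel, V. D. and V. Canterini (2003), ``Undecidable Problems for Probabilistic Automata of Fixed Dimension,'' \emph{Theory of Computing Systems} 36, 231--245.
\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015), ``Pricing Lotteries,'' \emph{Journal of Economic Theory} 156, 144--174.
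\item Cherchye, L., T. Demuynck, and B. De Rock (2018), ``Normality of Demand in a Two-Goods Setting,'' \emph{Journal of Economic Theory} 173, 361--382.
\item Culik, K. and J. Karhum\"aki (1994), ``Finite Automata Computing Real Functions,'' \emph{SIAM Journal on Computing} 23, 789--814.
\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory} 183, 991--1029.
\item Hart, S. and N. Nisan (2026a), ``Existence of Optimal Mechanisms for Selling Multiple Goods: An Elementary Proof,'' arXiv:2601.01607.
\item Hart, S. and N. Nisan (2026b), ``Extending Mechanisms,'' arXiv:2610.27839.
\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods: Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10, 893--922.
\item Lundy, T. and H. Fu (2020), ``Limitations of Incentive Compatibility on Discrete Type Spaces,'' \emph{AAAI 2020}; arXiv:2002.01046.
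\item Rote, G. (2025), ``Probabilistic Finite Automaton Emptiness Is Undecidable for a Fixed Automaton,'' \emph{MFCS 2025}.
\item Sipser, M. (2013), \emph{Introduction to the Theory of Computation}, 3rd edition, Cengage.
\item Tarski, A. (1951), \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd edition, University of California Press.
\end{list}

\end{document}
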